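\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mV}{\mathbf{V}}
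\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Label Complexity of Localized Linear Regression on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized linear regression gives every node of a network its own linear model and couples the models through their total variation. Known guarantees for the network Lasso are sufficient conditions on a given training set. They do not say how many labels are necessary or which nodes should be labeled. We answer both questions, up to logarithmic factors, for every weighted graph and every assignment of feature vectors. The answer is the \emph{network dimension}: the largest sum, over the clusters of a partition, of the approximate ranks of their feature matrices, with tolerances proportional to the cluster boundaries. A polynomial-time method attains it with one batch of labels. For the absolute loss, the matching lower bound holds even against adaptive linear measurements. For the squared loss, we obtain the minimax rate of batch designs at every noise level. The logarithmic factors do not depend on the number of features.
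\end{abstract}

\section{Introduction}

Many datasets come with a graph that records which data points are alike, such as neighboring sensors or patients with similar histories. When a single linear model is too rigid for such data, each node can be given its own weight vector, with the graph keeping these vectors close. The network Lasso (nLasso) does so by penalizing their total variation (TV) \cite{Hallac}.

The purpose of this coupling is to save labels. Jung and Tran \cite{JT} showed that nLasso is accurate if the training set satisfies a network compatibility condition. They named the design of sampling schemes as a use of their result, and noted that the effect of a larger training set is hard to quantify. Later analyses of TV-coupled local models give further sufficient conditions \cite{GTV,DKT}. The minimax theory of TV denoising concerns fully labeled graphs without features \cite{HR,SWT,DFS}.

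The choice of labels has been studied for graphs and for features separately. For graphs without features, Guillory and Bilmes \cite{GB} proposed a cut criterion for training sets. Optimal selection is known on trees \cite{CGVZ}, and the criterion has recently been approximated on general graphs by means of tree cut sparsifiers \cite{John}. For features without a graph, importance sampling needs a number of labels nearly linear in the dimension of the model \cite{CM,PPP,CD}. For ellipsoidal constraints, a ridge dimension takes this role \cite{Gajjar}. These results do not determine the label complexity of localized linear regression, whose dimension is typically the number of nodes and whose constraint is not an ellipsoid.

{\bf Contribution.} We determine the minimax prediction error of localized linear regression as a function of the label budget, up to logarithmic factors, for each individual graph and each individual set of features (Theorems \ref{thm1} and \ref{thm2}). No cluster structure, compatibility condition or feature distribution is assumed. Alg.\ \ref{alg} attains the bounds in polynomial time. For the absolute loss used in \cite{JT}, we show that adaptive labeling gains at most logarithmic factors. We also show that nLasso itself does not attain the bounds. On a grid with $n$ nodes it needs order $\sqrt n$ labels, however they are placed, for a task that Alg.\ \ref{alg} solves with polylogarithmically many.

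The upper bounds build on R\"acke's decomposition trees \cite{Racke} and on importance sampling for subspaces. The lower bounds use Gaussian priors, a classical device for randomized algorithms \cite{Heinrich}. To make the two sides meet, we introduce a truncated form of Lewis' change of density \cite{Lewis}, which yields lower bounds that add up over clusters.

{\bf Notation.} We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\dist_q$ for the $\ell_q$ distance to a set. Throughout, $q\in\{1,2\}$. For a matrix, $\|\mY\|_{2\to q}:=\max_{\|\vv\|\le1}\|\mY\vv\|_q$, and $\|\mY\|_F$ is the Frobenius norm. The standard basis vectors are $\ve_i$. The letters $c$ and $K$ denote positive absolute constants, small and large respectively, which may change between occurrences. We put $\ell:=\log_2(2n)$.

\section{Problem Formulation}

The empirical graph is connected and undirected, with nodes $\cV=\{1,\ldots,n\}$, edges $\mathcal E$ and weights $A_{ij}>0$. For $\cC\subseteq\cV$, let $|\partial\cC|$ be the total weight of the edges with exactly one end in $\cC$. Node $i$ has a known feature vector $\vx^{(i)}\in\R^p$. The features are arbitrary, but not all zero.

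A graph signal $\vw$ assigns a weight vector $\vw^{(i)}\in\R^p$ to each node. Its prediction vector $\vf_{\vw}\in\R^n$ and its TV are
\begin{align*}
f_{\vw}^{(i)}&:=(\vw^{(i)})^T\vx^{(i)},\\
\TV{\vw}&:=\sum_{\{i,j\}\in\mathcal E}A_{ij}\|\vw^{(i)}-\vw^{(j)}\|.
\end{align*}
The true signal $\overline{\vw}$ satisfies $\TV{\overline{\vw}}\le B$ for some $B>0$. With arbitrary features, $\overline{\vw}$ need not be identifiable. We therefore measure the error of the predictions, over all nodes.

A \emph{scheme} is a measurable, possibly randomized procedure that queries at most $m\ge1$ labels and returns $\widehat{\vf}\in\R^n$. An \emph{adaptive} scheme may use earlier answers to choose its next query. A \emph{batch} scheme chooses all queries before seeing any answer. The signal does not depend on the random choices of the scheme. We consider two settings, each with a noise level $\nu\ge0$.

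{\bf Absolute loss ($q=1$).} The labels are $\vy=\vf_{\overline{\vw}}+\boldsymbol{\varepsilon}$. As in \cite{JT}, no distribution is imposed on the noise. It is any fixed vector with $\|\boldsymbol{\varepsilon}\|_1\le\nu$. Adaptive schemes are admitted.

{\bf Squared loss ($q=2$).} Each query of node $i$ returns $f^{(i)}_{\overline{\vw}}$ plus fresh independent noise with mean zero and unknown variance $\sigma_i^2$, where $\sum_i\sigma_i^2\le\nu^2$. Nodes may be queried repeatedly. Only batch schemes are admitted.

The \emph{minimax error} $R_q(m)$ is the infimum of all $\delta$ for which some admitted scheme guarantees
\[
\mathbb P\{\|\widehat{\vf}-\vf_{\overline{\vw}}\|_q\le\delta\}\ge2/3
\]
for all signals and noises as above. The graph and the features are fixed in this definition. The scheme may be tailored to them and may use unlimited computation.

\section{Network Lasso and Network Dimension}

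Given a training set $\cM\subseteq\cV$ and $\lambda>0$, nLasso solves
\begin{equation}\label{nlasso}
\min_{\vw}\ \sum_{i\in\cM}|y^{(i)}-f^{(i)}_{\vw}|+\lambda\TV{\vw}.
\end{equation}
To count the degrees of freedom that the penalty leaves, consider a signal equal to $\vv$ on a cluster $\cC$ and zero elsewhere. Its TV is $|\partial\cC|\,\|\vv\|$. Its predictions are $\mX_{\cC}\vv$, where row $i$ of $\mX_{\cC}\in\R^{n\times p}$ is $(\vx^{(i)})^T$ for $i\in\cC$ and zero otherwise. If we accept an error of $\tau$ per unit of TV, we only need $\mX_{\cC}$ up to the tolerance $\tau|\partial\cC|$.

Accordingly, define the approximation numbers and the approximate rank of a matrix $\mY$ by
\begin{align*}
a_k(\mY)&:=\min_{\rank\mY'\le k}\|\mY-\mY'\|_{2\to q},\\
r_q(\mY,s)&:=\min\{k\ge0:a_k(\mY)\le s\}.
\end{align*}
Thus $r_2(\mY,s)$ counts the singular values larger than $s$.

\begin{definition}
The network dimension at scale $\tau\ge0$ is
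\begin{equation}\label{dim}
d_q(\tau):=\max_{\mathcal F}\ \sum_{\cC\in\mathcal F}r_q\big(\mX_{\cC},\tau|\partial\cC|\big),
\end{equation}
where $\mathcal F$ ranges over all partitions of $\cV$. Its inverse is $\tau_q(k):=\min\{\tau\ge0:d_q(\tau)\le k\}$, with $\min\emptyset:=\infty$.
\end{definition}

The function $d_q$ is non-increasing and right-continuous. Its values lie between $\rank\mX_{\cV}$, the dimension of one global linear model, and $n$.

\section{Sampling Method}

The method has three steps. It draws a family of clusters, keeps a few feature directions in each cluster, and fits the resulting linear model from sampled labels. In statements about running time, singular value decompositions are treated as exact.

{\bf Clusters.} A decomposition tree is a rooted tree with leaf set $\cV$, together with a map $\varphi$ from its vertices to $\cV$ that fixes the leaves. Let $\cS_t$ be the set of leaves below a vertex $t$, and let $t'$ be the parent of $t$. Each non-root vertex $t$ is also assigned a path in the empirical graph from $\varphi(t)$ to $\varphi(t')$, which carries the load $|\partial\cS_t|$.

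R\"acke \cite{Racke} constructs in polynomial time a distribution on polynomially many decomposition trees such that the expected total load on every edge $\{i,j\}$ is at most $K\ell A_{ij}$. The triangle inequality along the paths gives, for every $\vw$,
\begin{equation}\label{racke}
\E\sum_{t\ne{\rm root}}|\partial\cS_t|\,\|\vw^{(\varphi(t))}-\vw^{(\varphi(t'))}\|\le K\ell\TV{\vw}.
\end{equation}
The sets $\cS_t$ may be deeply nested, whereas \eqref{dim} controls only disjoint sets. The next lemma removes this mismatch.

\begin{lemma}\label{clusters}
One can draw in polynomial time a family $\cR$ of at most $2n$ subsets of $\cV$ with the following properties.

(a) $\cR$ is a union of at most $2\ell^2$ families, each consisting of pairwise disjoint sets.

(b) For every fixed $\vw$, with probability at least $0.9$, there are $\vz_{\cC}\in\R^p$ such that $\vw^{(i)}=\sum_{\cC\in\cR:\,i\in\cC}\vz_{\cC}$ for all $i$ and
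\[
\sum_{\cC\in\cR}|\partial\cC|\,\|\vz_{\cC}\|\le K\ell^2\TV{\vw}.
\]
\end{lemma}

\begin{proof}
Draw a tree. There are at most $2n$ distinct sets $\cS_t$, and any two are nested or disjoint. Sort them into at most $\ell$ groups by the value of $\lfloor\log_2|\cS_t|\rfloor$. No set contains two disjoint sets of its own group. Each group therefore splits into chains whose largest members are disjoint.

Run a knockout tournament on each chain. In each round, order the remaining sets by inclusion and pair the first with the second, the third with the fourth, and so on. For each pair $\cS\subset\cS'$, put $\cS'\setminus\cS$ into $\cR$ and eliminate the set with the larger boundary, breaking ties arbitrarily. After at most $\ell$ rounds one set remains, and we put it into $\cR$ as well.

Within a group, the differences recorded in one round are disjoint, and so are the final winners. This gives at most $\ell(\ell+1)\le2\ell^2$ families and proves (a).

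Now start at a set $\cS$, pass to the set that eliminated it, and continue up to the winner. Boundaries do not increase along this sequence. Also, the boundary of a difference of nested sets is at most the sum of their boundaries. Hence the indicator of $\cS$ is a signed sum of at most $\ell+1$ indicators of sets in $\cR$, each with boundary at most $2|\partial\cS|$. This includes $\cS=\cV$, whose boundary is zero. Substitute these sums into the telescoping identity
\[
\vw^{(i)}=\vw^{(\varphi({\rm root}))}+\sum_{t\ne{\rm root}:\,i\in\cS_t}\big(\vw^{(\varphi(t))}-\vw^{(\varphi(t'))}\big).
\]
Then \eqref{racke} and Markov's inequality give (b).
\end{proof}

{\bf Directions.} Low-rank approximation in the norm $\|\cdot\|_{2\to1}$ is not solved by the singular value decomposition. An approximate solution is enough for us.

\begin{lemma}\label{directions}
Given $\mY\in\R^{n\times p}$ and an integer $k\ge0$, one can compute in polynomial time a subspace $\cH\subseteq\R^p$ of dimension at most $4k$ and a number $e\le4a_k(\mY)$ such that $\dist_q(\mY\vv,\mY\cH)\le e\|\vv\|$ for all $\vv$.
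\end{lemma}

\begin{proof}
If $q=2$ or $k\ge\rank\mY$, take the leading right singular vectors. Otherwise, minimize $\sum_iu_i$ over $\vu\in\R^n$ and $\mZ\in\R^{p\times p}$ subject to
\[
\|\mZ\|_F^2\le k,\qquad \mY(\mI-\mZ)(\mI-\mZ)^T\mY^T\preceq\diag(\vu).
\]
By Schur complements, this is a semidefinite program. The dual form of the $\pi/2$ theorem \cite{Nesterov} states that, for every matrix $\mathbf E$, the minimum of $\sum_iu_i$ subject to $\mathbf E\mathbf E^T\preceq\diag(\vu)$ lies between $\|\mathbf E\|_{2\to1}^2$ and $(\pi/2)\|\mathbf E\|_{2\to1}^2$.

Let $\mY'$ attain $a_k=a_k(\mY)$. The orthogonal projector $\mZ$ onto its row space satisfies $\|\mZ\|_F^2\le k$ and $\mY(\mI-\mZ)=(\mY-\mY')(\mI-\mZ)$. The optimum of our program is thus at most $(\pi/2)a_k^2$. The $(k+1)$st singular value $\sigma$ of $\mY$ satisfies $0<\sigma\le a_k$. Solving to additive accuracy $\sigma^2$ therefore gives a feasible pair with $\sum_iu_i\le4a_k^2$.

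For this pair, split $\mZ=\mZ_1+\mZ_2$, where $\mZ_1$ collects the singular values above $1/2$. The range $\cH$ of $\mZ_1$ has dimension at most $4k$. Given $\vv$, put $\vv'=(\mI-\mZ_2)^{-1}\vv$. Then $\|\vv'\|\le2\|\vv\|$ and
\[
\mY\vv=\mY\mZ_1\vv'+\mY(\mI-\mZ)\vv'.
\]
The claim follows with $e=2(\sum_iu_i)^{1/2}$.
\end{proof}

Apply Lemma \ref{directions} to $\mX_{\cC}$ for all $\cC\in\cR$ and $k\le\rank\mX_{\cC}$. Given $\tau$, let $k_{\cC}(\tau)$ be the least $k$ whose number $e$ is at most $4\tau|\partial\cC|$, and let $\cH_{\cC}$ be the corresponding subspace. Define
\begin{equation}\label{space}
\cU_\tau:=\sum_{\cC\in\cR}\mX_{\cC}\cH_{\cC},\qquad N(\tau):=4\sum_{\cC\in\cR}k_{\cC}(\tau).
\end{equation}
Since $k_{\cC}(\tau)\le r_q(\mX_{\cC},\tau|\partial\cC|)$, Lemma \ref{clusters}(a) yields
\begin{equation}\label{dimbound}
\dim\cU_\tau\le N(\tau)\le8\ell^2d_q(\tau).
\end{equation}
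On the event in Lemma \ref{clusters}(b) we have $\vf_{\vw}=\sum_{\cC}\mX_{\cC}\vz_{\cC}$. Hence, simultaneously for all $\tau\ge0$,
\begin{equation}\label{bias}
\dist_q(\vf_{\vw},\cU_\tau)\le K\tau\ell^2\TV{\vw}.
\end{equation}
The step function $N$ has polynomially many jumps and can be computed in full.

{\bf Labels.} Let $\cU\subseteq\R^n$ be a subspace of dimension $d$, and fix $\vy\in\R^n$. Draw nodes $i_1,\ldots,i_m$ independently from a distribution $\pi$, obtain answers $Y_1,\ldots,Y_m$, and compute
\begin{equation}\label{fit}
\widehat{\vf}\in\arg\min_{\vf\in\cU}\ \sum_{t=1}^m|Y_t-f^{(i_t)}|^q/\pi_{i_t}.
\end{equation}

For $q=1$, take $\pi$ proportional to the $\ell_1$ Lewis weights of $\cU$. Constant-factor approximations of these weights suffice and are computable in polynomial time \cite{CP,CD}. The main theorem of \cite{PPP} (see also \cite{CD}) states that if $Y_t=y^{(i_t)}$, $0<\eta<1$ and $m\ge Kd\ell/\eta^2$, then with probability at least $0.9$,
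\begin{equation}\label{lad}
\|\widehat{\vf}-\vy\|_1\le(1+\eta)\dist_1(\vy,\cU).
\end{equation}

For $q=2$, take $\pi_i=\|\vu_i\|^2/d$, where $\vu_i^T$ are the rows of a matrix whose columns form an orthonormal basis of $\cU$. Let $Y_t=y^{(i_t)}+\xi_t$, with noise as in the squared loss setting. If $m\ge Kd\ell$, then with probability at least $0.9$,
\begin{equation}\label{ls}
\|\widehat{\vf}-\vy\|^2\le\Big(1+\frac{Kd}{m}\Big)\dist_2(\vy,\cU)^2+\frac{Kd\nu^2}{m}.
\end{equation}
We recall the standard argument (cf.\ \cite{CM}). Let $\mathbf r$ be the component of $\vy$ orthogonal to $\cU$. Then $\|\widehat{\vf}-\vy\|^2=\|\mathbf r\|^2+\|\mathbf G^{-1}\mathbf b\|^2$, where
\[
\mathbf G=\sum_t\frac{\vu_{i_t}\vu_{i_t}^T}{m\pi_{i_t}},\qquad
\mathbf b=\sum_t\frac{(r_{i_t}+\xi_t)\vu_{i_t}}{m\pi_{i_t}}.
\]
By the matrix Chernoff bound \cite{Tropp}, $\mathbf G\succeq\mI/2$ except with probability $de^{-m/(8d)}$. The terms of $\mathbf b$ are independent and centered, so $\E\|\mathbf b\|^2\le(d/m)(\|\mathbf r\|^2+\nu^2)$. Markov's inequality gives \eqref{ls}.

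\begin{algorithm}
\caption{Label selection and fitting}\label{alg}
\begin{algorithmic}[1]
\Require graph, features, loss $q$, scale $\tau$, budget $m$
\State draw the cluster family $\cR$ of Lemma \ref{clusters}
\State compute the subspaces $\cH_{\cC}$ and $\cU_\tau$ in \eqref{space}
\State query $m$ nodes drawn from the distribution $\pi$ of $\cU_\tau$
\State solve \eqref{fit}, and write $\widehat{\vf}=\sum_{\cC}\mX_{\cC}\widehat{\vz}_{\cC}$ with $\widehat{\vz}_{\cC}\in\cH_{\cC}$
\Ensure weights $\widehat{\vw}^{(i)}=\sum_{\cC\ni i}\widehat{\vz}_{\cC}$, so that $\vf_{\widehat{\vw}}=\widehat{\vf}$
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}

Our main result identifies the network dimension as the label complexity of localized linear regression.

\begin{theorem}\label{thm1}
For every empirical graph, all features, and all $B$, $\nu$ and $m$,
\[
c\big(B\tau_1(2m)+\nu\big)\le R_1(m)\le K\Big(\ell^2B\,\tau_1\Big(\frac{m}{K\ell^3}\Big)+\nu\Big).
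\]
The lower bound remains true if each query may return an adaptively chosen linear combination of all $n$ labels. The upper bound is attained in polynomial time by the batch scheme Alg.\ \ref{alg}, with $\tau$ chosen without knowledge of $B$ or $\nu$.
\end{theorem}

In terms of labels, fewer than $d_1(\tau)/2$ queries leave an error of at least $c\tau B$, even without noise. With $K\ell^3d_1(\tau)$ queries, the error is at most $K(\ell^2\tau B+\nu)$. The same construction solves the design problem for the squared loss.

\begin{theorem}\label{thm2}
For $t>0$ let
\[
\Phi(t):=\min_{k\in\{0,\ldots,\lfloor t\rfloor\}}\Big(B\tau_2(k)+\nu\sqrt{k/t}\Big).
\]
For every empirical graph, all features, and all $B$, $\nu$ and $m$,
\[
c\,\Phi(20m)\le R_2(m)\le K\ell^2\,\Phi\big(m/(K\ell^3)\big).
\]
The upper bound is attained in polynomial time by Alg.\ \ref{alg}, with $\tau$ chosen using $B$ and $\nu$.
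\end{theorem}

The lower bound of Theorem \ref{thm2} is for batch schemes and unknown node variances. For adaptive schemes under the squared loss we prove only the weaker lower bound $B\tau_2(10pm)$. We do not claim that the powers of $\ell$ in either theorem are optimal.

Alg.\ \ref{alg} also has a guarantee that needs no model for the labels.

\begin{theorem}\label{thm3}
Let $\tau\ge0$, $0<\eta<1$ and $m\ge K\ell^3d_q(\tau)/\eta^2$. For every fixed $\vy\in\R^n$ whose entries are returned by the queries, Alg.\ \ref{alg} satisfies, with probability at least $0.8$,
\[
\|\vy-\vf_{\widehat{\vw}}\|_q\le(1+\eta)\min_{\vw}\big(\|\vy-\vf_{\vw}\|_q+\lambda\TV{\vw}\big),
\]
where $\lambda=K\tau\ell^2$.
\end{theorem}

For $q=1$, the minimum on the right is the optimal value of nLasso \eqref{nlasso} with \emph{all} nodes labeled. Replacing $\vy$ by $\vf_{\widehat{\vw}}$ changes that objective by at most $\|\vy-\vf_{\widehat{\vw}}\|_1$. Running nLasso on the imputed labels therefore solves the fully labeled problem within a factor $3+2\eta$.

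Although \eqref{dim} involves all partitions, it can be estimated in polynomial time before any label is acquired. Let $\overline N(\tau)$ be the largest value of $N(\tau)$ over the trees in R\"acke's distribution. Without noise, $K\ell\overline N(\tau)$ labels give an error of at most $K\tau\ell^2B$, by \eqref{bias}, \eqref{lad} and \eqref{ls}. The lower bounds above and \eqref{dimbound} then imply
\[
d_q(K\ell^2\tau)/(K\ell)\le\overline N(\tau)\le8\ell^2d_q(\tau).
\]

\section{Examples}

{\bf Two-Cluster Grid.} Take the $\sqrt n\times\sqrt n$ grid with unit weights and even side length. It satisfies $|\partial\cC|\ge\sqrt{|\cC|}$ whenever $|\cC|\le n/2$ \cite{BL}. Let $p=1$, $x^{(i)}=1$ and $\nu=0$. Let $\overline{\vw}$ be the indicator of the left half, so that $\TV{\overline{\vw}}=\sqrt n$.

A cluster contributes to $d_1(\tau)$ only if $|\cC|>\tau|\partial\cC|$, which forces $|\cC|>\min\{\tau^2,n/2\}$. Hence $d_1(\tau)\le1+n/\tau^2$. By Theorem \ref{thm3} with $\tau=c\sqrt n/\ell^2$, Alg.\ \ref{alg} has error at most $n/100$ with $K\ell^7$ labels.

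Now consider nLasso with any $\lambda>0$ and any training set $\cM$ of size $m$. The signal $\vw'$ that equals $\overline{\vw}$ on $\cM$ and vanishes elsewhere has zero training error and TV at most $4m$. Every solution of \eqref{nlasso} thus has TV at most $4m$. Applying the isoperimetric inequality to its level sets shows that it is within $\ell_1$ distance $4m\sqrt n$ of a constant. Its error is therefore at least
\[
n/2-4m\sqrt n.
\]
So nLasso needs at least $\sqrt n/16$ labels to reach error $n/4$. A similar collapse is known for Laplacian regularization \cite{NSZ}.

Randomization is essential here. For $m\le\sqrt n/4$, both $\overline{\vw}$ and $\vw'$ have TV at most $\sqrt n$. They agree on $\cM$ and are at distance at least $n/2-m$. Hence no fixed training set of this size works for the whole class, whatever the estimator. This includes a set that optimizes the criterion of \cite{GB,John}.

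{\bf Random Features.} For independent $\vx^{(i)}\sim\mathcal N(0,\mI_p)$, the network dimension reduces to a property of the graph. Call $\cC$ \emph{heavy} if
\[
h(\cC):=|\cC|^{1/q-1/2}\max\{|\cC|,p\}^{1/2}>\tau|\partial\cC|.
\]
Let $d_q^\circ(\tau)$ be the largest value of $\sum_{\cC}\min\{|\cC|,p\}$ over families of disjoint heavy sets. For every graph and every $\tau>0$, with probability at least $0.8$,
\begin{equation}\label{gauss}
d_q(K\sqrt\ell\,\tau)\le d_q^\circ(\tau)\le4d_q(c\tau).
\end{equation}

To see this, recall that all singular values of an $N\times k$ standard Gaussian matrix with $k\le N$ lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ \cite{DS}. A union bound gives $\|\mX_{\cC}\|_{2\to q}\le K\sqrt\ell\,h(\cC)$ for all $\cC$, with probability at least $0.9$. Then only heavy sets contribute to $d_q(K\sqrt\ell\,\tau)$, which proves the first inequality.

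For the second, fix $\cC$ and put $k=\lceil\min\{|\cC|,p\}/2\rceil$. With probability at least $0.99$, the $k$ leading singular values of $\mX_{\cC}$ exceed $c\max\{|\cC|,p\}^{1/2}$. This follows from the same estimate for a submatrix, with bounded sizes absorbed into $c$. The corresponding left singular subspace is uniformly distributed. By Kashin's theorem \cite{Szarek}, it satisfies $\|\cdot\|_1\ge c\sqrt{|\cC|}\,\|\cdot\|$ with probability at least $0.99$.

On these two events, $\|\mX_{\cC}\vv\|_q\ge c\,h(\cC)\|\vv\|$ on a $k$-dimensional subspace. Every matrix of rank less than $k$ annihilates a nonzero vector in that subspace. So $r_q(\mX_{\cC},c\tau|\partial\cC|)\ge k$ if $\cC$ is heavy. Now fix a family attaining $d_q^\circ(\tau)$. By Markov's inequality, with probability at least $0.9$, such clusters account for at least half of its value. This proves \eqref{gauss}.

On the grid, for $p\le n$ and $\tau\ge K\sqrt p$, isoperimetry and a tiling by squares show that $d_1^\circ(\tau)$ has order $p(1+n/\tau^2)$.

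\section{Proofs of Theorems \ref{thm1}--\ref{thm3}}

{\bf Upper bounds.} In each case we use \eqref{bias}, condition on $\cR$, and apply \eqref{lad} or \eqref{ls} to $\cU_\tau$. The two events hold together with probability at least $0.8$.

For Theorem \ref{thm3}, apply \eqref{bias} to a minimizer $\vw$ of the right-hand side. A minimizer exists because the objective is coercive modulo the kernel of the seminorm $\|\vf_{\vw}\|_q+\lambda\TV{\vw}$. We obtain
\[
\dist_q(\vy,\cU_\tau)\le\|\vy-\vf_{\vw}\|_q+\lambda\TV{\vw}.
\]
The claim follows from \eqref{dimbound} together with \eqref{lad}, or with \eqref{ls} for $\nu=0$.

For the other two theorems we choose $\tau$ after drawing $\cR$. This is allowed because \eqref{bias} holds for all $\tau$ at once. Call $\tau$ feasible if $N(\tau)\le m/(K_0\ell)$, where the absolute constant $K_0\ge1$ is large enough for \eqref{ls} and for \eqref{lad} with $\eta=1/2$. Put $m'=m/(8K_0\ell^3)$. If $\tau_q(m')=\infty$, there is nothing to prove. By \eqref{dimbound}, every finite $\tau_q(k)$ with $k\le m'$ is feasible.

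For Theorem \ref{thm1}, choose the least feasible $\tau$. Then $\tau\le\tau_1(m')$, and
\[
\|\widehat{\vf}-\vf_{\overline{\vw}}\|_1\le\nu+\tfrac32\big(\nu+K\tau\ell^2B\big).
\]

For Theorem \ref{thm2}, choose a feasible $\tau$ that minimizes $\tau\ell^2B+\nu\sqrt{N(\tau)/m}$. By \eqref{bias} and \eqref{ls} with $\vy=\vf_{\overline{\vw}}$, the error is at most $K$ times this minimum. Comparing with $\tau=\tau_2(k)$ for $k\le m'$, and using \eqref{dimbound}, bounds the minimum by $\ell^2\Phi(m')$.

{\bf Two lemmas.} The first lemma turns posterior variance into an error that occurs with high probability.

\begin{lemma}\label{smallball}
Let $Z_i$ be finitely many Gaussian variables with standard deviations $s_i$, arbitrary means and arbitrary dependence. Let $b_i\ge0$. With probability at least $0.9$, the indices with $|Z_i|\ge s_i/20$ carry at least half of $\sum_ib_i$.
\end{lemma}

\begin{proof}
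The bound on the Gaussian density gives $\mathbb P\{|Z_i|<s_i/20\}\le1/20$. Apply Markov's inequality to the total weight of these indices.
\end{proof}

The second lemma shows that a large approximate rank provides many directions that are cheap in Euclidean norm and well spread over the rows.

\begin{lemma}\label{spread}
Let $\mY\in\R^{N\times p}$, $s>0$ and $k=r_1(\mY,s)\ge1$. There are a probability vector $\mu\in\R^N$, a symmetric matrix $0\preceq\mPi\preceq\mI_N$ with $\kappa:=\tr\mPi^2\ge k$, and $\mV\in\R^{p\times N}$ such that
\begin{gather}
\mY\mV=\diag(\mu)^{1/2}\mPi,\qquad\|\mV\|_F^2\le4\kappa/s^2,\label{factor}\\
\|\mPi\ve_i\|^2\le2\kappa\mu_i\quad\text{for all }i.\label{leverage}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta$ be the compact convex set of probability vectors with all entries at least $1/(2N)$. For $\mu\in\Delta$ put $\mY_\mu=\diag(\mu)^{-1/2}\mY$. By the Cauchy--Schwarz inequality,
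\[
\|\diag(\mu)^{1/2}\mathbf E\|_{2\to1}\le\|\mathbf E\|_{2\to2}
\]
for every $\mathbf E$. Thus $\mY_\mu$ has at least $k$ singular values above $s$. Otherwise, truncating its singular value decomposition would give $r_1(\mY,s)<k$.

Fix a continuous $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,s^2/4]$ and equals one on $[s^2,\infty)$. The matrix $\mPi_\mu=\chi(\mY_\mu\mY_\mu^T)$ depends continuously on $\mu$, and $\tr\mPi_\mu^2\ge k$. Therefore
\[
\mu\mapsto\Big(\frac1{2N}+\frac{\|\mPi_\mu\ve_i\|^2}{2\tr\mPi_\mu^2}\Big)_{i=1}^N
\]
is a continuous map of $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\mu$, and $\mPi=\mPi_\mu$ satisfies \eqref{leverage}.

Set $\mV=\mY_\mu^{+}\mPi$, where $+$ denotes the pseudo-inverse. The range of $\mPi$ is spanned by left singular vectors of $\mY_\mu$ with singular values above $s/2$. This gives both parts of \eqref{factor}.
\end{proof}

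{\bf Lower bound in Theorem \ref{thm1}.} First, there is a constant signal $\vw$ with $\|\vf_{\vw}\|_1=\nu$. With the noise $\mp\vf_{\vw}$, the signals $\pm\vw$ both produce $\vy=0$. Their predictions are $2\nu$ apart, so $R_1(m)\ge\nu$.

It remains to show $R_1(m)\ge c\tau B$ for $0<\tau<\tau_1(2m)$. For such $\tau$ we have $d_1(\tau)>2m$. Take a partition attaining \eqref{dim}. For each cluster $\cC$ that contributes, apply Lemma \ref{spread} to its $|\cC|\times p$ feature matrix with $s=\tau|\partial\cC|$. If $|\partial\cC|=0$, then $\cC=\cV$. In that case use any $s>0$ below the smallest nonzero singular value, which gives the same approximate rank.

We obtain $\mPi_{\cC}$, $\mV_{\cC}$, $\kappa_{\cC}$ and weights $\mu_i$ for $i\in\cC$. Let $\mPi$ be the $n\times n$ block diagonal matrix with blocks $\mPi_{\cC}$, and with zero blocks for the other clusters. Then
\[
\kappa:=\tr\mPi^2=\sum_{\cC}\kappa_{\cC}>2m.
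\]

Draw $\vg\sim\mathcal N(0,\mI_n)$ and let $\vg_{\cC}$ be its restriction to $\cC$. With $a=\tau B/(20\kappa)$, let $\overline{\vw}$ take the value
\[
\vz_{\cC}=a\sqrt{\kappa_{\cC}}\,\mV_{\cC}\vg_{\cC}
\]
on each contributing cluster and zero elsewhere. By \eqref{factor},
\[
\E\TV{\overline{\vw}}\le\sum_{\cC}|\partial\cC|\,\E\|\vz_{\cC}\|\le\sum_{\cC}\frac{2a\kappa_{\cC}}{\tau}=\frac B{10}.
\]
Thus $\TV{\overline{\vw}}\le B$ with probability at least $0.9$. We use no noise. On a contributing cluster, \eqref{factor} gives the labels
\[
y^{(i)}=a\sqrt{\kappa_{\cC}\mu_i}\,(\mPi\vg)_i,\qquad i\in\cC.
\]

Condition on the random seed of the scheme. Each query is a linear functional of $\vg$ determined by the earlier answers. By induction over the queries, the law of $\vg$ given all answers is Gaussian. Its covariance $\mP$ is the orthogonal projector onto the common kernel of the queried functionals, so $\rank(\mI-\mP)\le m$.

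By \eqref{leverage} and $\|\mPi\ve_i\|\ge\|\mP\mPi\ve_i\|$, the conditional standard deviation of $y^{(i)}$ is
\[
s_i=a\sqrt{\kappa_{\cC}\mu_i}\,\|\mP\mPi\ve_i\|\ge\frac a{\sqrt2}\|\mP\mPi\ve_i\|^2.
\]
On the other clusters, both $s_i$ and $\mPi\ve_i$ vanish. Summing over all nodes and using $\mPi^2\preceq\mI$ yields
\[
\sum_is_i\ge\frac a{\sqrt2}\tr(\mP\mPi^2)\ge\frac{a(\kappa-m)}{\sqrt2}\ge\frac{\tau B}{40\sqrt2}.
\]

Given the seed and the answers, $\widehat{\vf}$ is fixed. Apply Lemma \ref{smallball} with $Z_i=y^{(i)}-\widehat f^{(i)}$ and $b_i=s_i$. With conditional probability at least $0.9$,
\[
\|\widehat{\vf}-\vf_{\overline{\vw}}\|_1\ge\frac1{40}\sum_is_i\ge\frac{\tau B}{2300}.
\]
This error and the constraint $\TV{\overline{\vw}}\le B$ hold together with probability at least $0.8$. By averaging, there is a fixed admissible signal on which the scheme makes this error with probability at least $0.8$. Hence $R_1(m)\ge\tau B/2300$. \hfill$\square$

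{\bf Lower bound in Theorem \ref{thm2}.} Fix a batch scheme and $\tau>0$. Let $d=d_2(\tau)$ be attained by a partition with ranks $k_{\cC}$, and let $m_{\cC}$ be the number of queries in $\cC$. Since $\sum_{\cC}\E m_{\cC}\le m$, some cluster has $k:=k_{\cC}\ge1$ and $\E m_{\cC}\le mk/d$. With probability at least $0.9$,
\begin{equation}\label{few}
m_{\cC}\le10mk/d.
\end{equation}

Let the columns of $\mathbf Q\in\R^{n\times k}$ be the $k$ leading left singular vectors of $\mX_{\cC}$, and let $\mathbf q_i^T$ be the rows of $\mathbf Q$. Draw $\vg\sim\mathcal N(0,\mI_k)$, and let $0<a\le\tau B/(10\sqrt k)$. Let $\overline{\vw}$ equal $a\mX_{\cC}^{+}\mathbf Q\vg$ on $\cC$ and zero elsewhere. Then $\vf_{\overline{\vw}}=a\mathbf Q\vg$. The $k$ singular values exceed $\tau|\partial\cC|$, so $\TV{\overline{\vw}}\le a\|\vg\|/\tau$. This is at most $B$ with probability at least $0.99$. We use two choices of $a$ and of the noise.

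(i) If $d\ge20m$, take $a=\tau B/(10\sqrt k)$ and no noise. On \eqref{few}, the posterior covariance of $\vg$ is a projector of rank at least $k/2$.

(ii) If $\nu>0$, take Gaussian noise with $\sigma_i^2=\nu^2\|\mathbf q_i\|^2/k$ and
\[
a=\min\Big\{\frac{\tau B}{10\sqrt k},\ \nu\sqrt{\frac d{20mk}}\Big\}.
\]
The posterior covariance is $(\mI+\mathbf J)^{-1}$, where $\mathbf J$ is the sum of $a^2\mathbf q_i\mathbf q_i^T/\sigma_i^2$ over the queries with $\mathbf q_i\ne0$. On \eqref{few}, we have $\tr\mathbf J\le a^2km_{\cC}/\nu^2\le k/2$.

In both cases, at least $k/2$ eigenvalues of the posterior covariance are at least $1/2$. Apply Lemma \ref{smallball}, with unit weights, to the coordinates of $\vg-\mathbf Q^T\widehat{\vf}/a$ along the corresponding eigenvectors. With conditional probability at least $0.9$, we get $\|\widehat{\vf}-\vf_{\overline{\vw}}\|^2\ge a^2k/3200$. This error and the TV constraint hold together with probability at least $0.9^2-0.01=0.8$, and we average as before.

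Letting $\tau$ increase to $\tau_2(20m)$ in (i), and to $\tau_2(j)$ in (ii), yields
\begin{align}
R_2(m)&\ge cB\tau_2(20m),\label{lowa}\\
R_2(m)&\ge c\min\big\{B\tau_2(j),\ \nu\sqrt{(j+1)/m}\big\}\label{lowb}
\end{align}
for every integer $j\ge0$. Let $j$ be the least integer in $[0,20m]$ with $B\tau_2(j)\le\nu\sqrt{(j+1)/m}$, and let $j=20m$ if there is none. Then \eqref{lowb} or \eqref{lowa} gives $R_2(m)\ge cB\tau_2(j)$. If $j\ge1$, then \eqref{lowb} at $j-1$ gives $R_2(m)\ge c\nu\sqrt{j/m}$. Together these imply $R_2(m)\ge c\,\Phi(20m)$. \hfill$\square$

Finally, we prove the bound for adaptive schemes stated after Theorem \ref{thm2}. If $0<\tau<\tau_2(10pm)$, then more than $10m$ clusters contribute to $d_2(\tau)$. When all labels are zero, one of these clusters is queried with probability at most $0.1$. It supports signals $\pm\vw$ with TV at most $B$ and $\|\vf_{\vw}\|>\tau B$. Without noise, the scheme returns the same output for both signals with probability at least $0.9$. It therefore cannot have error at most $\tau B$ with probability $2/3$ on each of them.

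\end{document}
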